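# Exact Topology Learning from a Periodically Switched Link under Arbitrarily Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The states of a network are cyclostationary when its inputs have periodic statistics, and also when some of its links are switched periodically. This article shows that switching allows exact topology learning without assuming uncorrelated inputs. The inputs have unknown color and unknown spatial correlation, nodes away from the switch may be hidden, and the sensors add unknown stationary noise. We prove that the output correlation determines the response of every sensor to an impulse applied at the switch. The method differentiates the correlation along its diagonal and solves a linear equation, whose uniqueness is proved by lifting. When all nodes are measured and the network is controllable from the switch, the weighted directed topology is recovered. For first-order nodes this condition is also necessary. One switched resistor suffices for almost every connected Resistor-Capacitor (RC) network.

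## I. INTRODUCTION

Power grids, circuits, thermal systems and teams of agents are modeled as networks of dynamically coupled nodes. Monitoring such a system requires knowing which node acts on which. Topology learning is the problem of obtaining this information from the nodal signals.

Active methods inject known signals and measure the response. What these responses reveal is well understood [3], [4], but actuators are often unavailable. Passive methods use ambient fluctuations and need statistical assumptions instead.

For stationary fluctuations, Wiener filtering yields the moral graph [5], and a phase test removes its spurious links in diffusive networks [6]. Doddi, Talukdar, Deka and Salapaka [1] treat cyclostationary inputs by lifting them to vector stationary processes. Their sequel [2] admits hidden nodes in radial networks. These works assume constant links and mutually uncorrelated inputs. Correlated inputs are handled in [7] under structural conditions. With constant links some such condition is unavoidable, because a link can be deleted and the signal it carried added to the input of its receiving node.

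In [1] the periodicity enters through the inputs. Yet converters, scheduled dampers and time-slotted communication produce cyclostationary data because links open and close on a clock. We therefore ask: *what can be learned from a network whose periodicity comes from a switch?*

The answer is that the switch does the work of an actuator. Passive data determine the impulse response from the switch to the sensors, whatever the correlation among the inputs and whatever stationary noise the sensors add (Theorem 3.2). The location, timing and size of the switching need not be known. Controllability from the switch then gives the whole network (Theorem 3.3). Conversely, networks with the same switch and the same transfer matrix from it cannot be told apart (Theorem 3.4). Periodically switched input amplitudes, a case of the cyclostationary inputs of [1], are covered by the same theorems.

Using time variation for identification is an old idea. Alternating among regulators makes a closed-loop plant identifiable from its input and output records [8]. Knockout methods ground the nodes in turn [9], [10], and [10] does so under uncorrelated inputs with a common spectrum. Woo [11] uses known time-varying gains in a linearized output-only analysis. Cyclic statistics are known to reject stationary noise when a cyclostationary input is measured [12] or a transmitter applies a known modulation [13]. We know of no earlier exact recovery result for an unknown switch with unrestricted input correlation and sensor noise. Our proofs borrow the displacement operator [14], the sensitivity of a trajectory to a switching time [15], and the linearized spectral factorization equation [16].

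Section II sets up the model. Section III contains the identifiability theorems and the algorithm. Section IV works out examples, and Section V concludes.

**Notation:**

- $A'$, $A^*$: transpose and conjugate transpose of $A$.
- $A\succ0$: $A$ is positive definite.
- $\mathbf e_i$: the $i$th unit vector.
- $x_O$: the entries of $x$ indexed by $O$. Vectors supported on $O$ are identified with their restrictions to $O$.
- $x^{(n)}(t\pm)$: one-sided limits of the $n$th derivative.

For random processes, boundedness, limits, derivatives and integrals are in mean square.

## II. LINEAR DYNAMICAL SYSTEM WITH PERIODICALLY SWITCHED LINKS

### A. The Switched Network

A zero-mean process with correlation $R_x(t,s):=\mathbb E[x(t)x(s)']$ is wide sense cyclostationary (WSCS) with period $T$ if $R_x(t+T,s+T)=R_x(t,s)$. It is wide sense stationary (WSS) if this holds for every $T$.

Consider $m$ nodes obeying

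$$
x_i^{(l)}+\sum_{n=1}^{l-1}a_{n,i}\,x_i^{(n)}=\sum_{j\ne i}b_{ij}(t)(x_j-x_i)-b_{i0}(t)\,x_i+p_i(t). \tag{1}
$$

This is the Linear Dynamical Model (LDM) of [1], with time-dependent weights and links $b_{i0}$ to ground. Each equation has been divided by its leading coefficient, which cannot be separated from the unknown scale of the input. The weights are real and may have either sign. A nonzero $b_{ij}$ is an edge from $j$ to $i$. We work in continuous time and write (1) as

$$
S(d/dt)\,x+L(t)x=P(t)w(t),
$$

where $S$ is a diagonal polynomial matrix. Here $w$ is a continuous WSS vector process of any dimension, with no restriction on the correlation between its entries.

The switching instants $\cdots<t_0<t_1<\cdots$ satisfy $t_{r+\nu}=t_r+T$. On $(t_r,t_{r+1})$ we have $L(t)=L_r$ and $P(t)=P_r$, and these matrices are $\nu$-periodic in $r$. The main case is constant $P$, so that the inputs are stationary and only links switch.

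With the state $z:=[x',\dot x',\dots,x^{(l-1)\prime}]'$, the model becomes

$$
\dot z=A(t)z+BP(t)w,\qquad x=Cz. \tag{2}
$$

Here $A(t)=A_r$ on $(t_r,t_{r+1})$ is a block companion matrix, $B=[0\ \cdots\ 0\ I]'$ and $C=[I\ 0\ \cdots\ 0]$. The last block row of $A_r$ lists $-L_r$ and the coefficients $-a_{n,i}$.

We assume stability: the transition matrix satisfies $\|\Psi(t,s)\|\le c\,e^{-\alpha(t-s)}$ for $t\ge s$, with $\alpha>0$. Then (2) has a unique bounded solution on $\mathbb R$, and this solution is WSCS.

A set $O$ of nodes is measured:

$$
y=x_O+\eta=C_Oz+\eta .
$$

The sensor noise $\eta$ is any WSS vector process uncorrelated with $w$.

### B. Kicks and Switch Responses

Let $J_r:=[\,L_{r-1}-L_r\quad P_r-P_{r-1}\,]\neq0$. At $t_r$ the derivative $x^{(l)}$ jumps by the *kick*

$$
u_r:=J_r\begin{bmatrix}x(t_r)\\ w(t_r)\end{bmatrix}=x^{(l)}(t_r+)-x^{(l)}(t_r-). \tag{3}
$$

Call $\mathcal U_r:=\operatorname{range}J_r$ the *port space* at $t_r$. Let $U_r=U_{r+\nu}$ have orthonormal columns spanning it, and put $\gamma_r:=U_r'u_r$.

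**Assumption 1.** The rows of $J_r$ outside $O$ vanish. Moreover, at each $t_r$ at least one of the following holds:

(a) $\dim\mathcal U_r=1$;

(b) $\gamma_r=\sum_{n=0}^{l}K_{r,n}\,x_O^{(n)}(t_r-)$ for some constant matrices $K_{r,n}$.

The first sentence says that every node whose equation switches is measured. Condition (a) holds when a single link, or the input gain of a single node, switches. Condition (b) holds when $P$ is constant and any number of links between measured nodes switch. It also holds when all nodes are measured and every $P_r$ is invertible, since then $w(t_r)=P_{r-1}^{-1}\,[S(d/dt)x+L_{r-1}x](t_r-)$.

The *switch response* is

$$
g_r(t):=C_O\Psi(t,t_r)BU_r\quad(t>t_r),\qquad g_r(t):=0\quad(t\le t_r).
$$

It is what noiseless sensors would record if the network were at rest and actuators applied unit impulses along the columns of $U_r$ at time $t_r$.

### C. Lifting the Kicks to a Vector Stationary Process

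The kicks of one period form the WSS sequence

$$
\Gamma(k):=[\gamma_{k\nu}',\dots,\gamma_{k\nu+\nu-1}']' .
$$

Let $\Phi_\Gamma(\omega)$ be the density of the absolutely continuous part of its spectral measure. Adapting the terminology of [1], we call the LDM *topologically detectable* if $\Phi_\Gamma\succ0$ on a set of positive measure.

**Lemma 2.1.** If every $P_r$ has rank $m$, and $w$ has a spectral density that is positive definite almost everywhere, then the LDM is topologically detectable.

*Proof:* This is proved in Section VI. ∎

## III. LEARNING THE STRUCTURE FROM THE OUTPUT CORRELATION

From now on, models are stable, are topologically detectable and satisfy Assumption 1. The learner knows $R_y$, $l$ and $T$. A quantity is *determined* if it is the same in all such models with these data. In particular, the switching instants, the noise spectra and the number of hidden nodes are not given.

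### A. Removing the Stationary Part

Define the right derivative along the diagonal,

$$
D(t,s):=\lim_{\tau\downarrow0}\frac{R_y(t+\tau,s+\tau)-R_y(t,s)}{\tau},
$$

and let $f_r(s):=\mathbb E[\gamma_r\,x_O(s)']$.

**Theorem 3.1.** If neither $t$ nor $s$ is a switching instant, then

$$
D(t,s)=\sum_{r\in\mathbb Z}\big[g_r(t)f_r(s)+f_r(t)'g_r(s)'\big]. \tag{4}
$$

For such $s$, the function $\partial_t^{\,l-1}D(\cdot,s)$ is continuous between switching instants, and

$$
\partial_t^{\,l-1}D(t_r+,s)-\partial_t^{\,l-1}D(t_r-,s)=U_rf_r(s). \tag{5}
$$

The instants $t_r$, the spaces $\mathcal U_r$ and the functions $U_rf_r$ are determined.

*Proof:* Let $z^\tau$ be the bounded solution of (2) with coefficients $A(\cdot+\tau)$, $P(\cdot+\tau)$ and the unshifted input $w$. The process $z(\cdot+\tau)$ solves the same equation with input $w(\cdot+\tau)$, which has the same correlation as $w$. Hence $z^\tau$ is bounded uniformly in $\tau$, and

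$$
R_y(t+\tau,s+\tau)=\mathbb E[x_O^\tau(t)\,x_O^\tau(s)']+R_\eta(t,s). \tag{6}
$$

Let $\tau>0$ be smaller than every gap between instants. The difference $e:=z^\tau-z$ satisfies $\dot e=A(t)e+B\rho^\tau$, where

$$
\rho^\tau(\sigma)=J_r\begin{bmatrix}x^\tau(\sigma)\\ w(\sigma)\end{bmatrix}\quad\text{for }\sigma\in(t_r-\tau,t_r),
$$

and $\rho^\tau=0$ elsewhere. By stability, $e=O(\tau)$ uniformly in time. If $[t,t+\tau]$ contains no instant, then

$$
\frac{e(t)}{\tau}=\sum_{t_r<t}\frac1\tau\int_{t_r-\tau}^{t_r}\Psi(t,\sigma)B\rho^\tau(\sigma)\,d\sigma .
$$

Each term tends to $\Psi(t,t_r)Bu_r$, because $x$ and $w$ are continuous and $x^\tau\to x$ uniformly. The terms have a summable bound independent of $\tau$. Thus

$$
\frac{x_O^\tau(t)-x_O(t)}{\tau}\longrightarrow\xi(t):=\sum_r g_r(t)\gamma_r .
$$

Differentiating (6) gives $D(t,s)=\mathbb E[\xi(t)x_O(s)']+\mathbb E[x_O(t)\xi(s)']$, which is (4).

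Derivatives of order below $l$ are coordinates of the state. So $f_r^{(l-1)}$ is continuous and bounded uniformly in $r$, and $g_r^{(l-1)}$ is continuous except for a jump $U_r$ at $t_r$. Exponential decay permits termwise differentiation of (4). This gives the continuity claim and (5).

Finally, suppose $v'f_r\equiv0$. Then $v'\gamma_r$ is uncorrelated with every $x_O(s)$. By (3) it lies in their closed linear span, so it is zero. Detectability gives $v=0$. Hence the columns of the jumps (5), as $s$ varies, span $\mathcal U_r\neq\{0\}$. The jumps therefore reveal every instant and its port space. ∎

**Remark 1.** The sensor noise is absent from (4), and the unknown input spectrum enters only through the $f_r$. Once bases $U_r$ are chosen, (5) supplies the $f_r$. Thus (4) is a *linear* equation in the switch responses.

### B. Reconstruction of the Switch Responses

Call a family $\{h_r\}$ of real matrix functions *admissible* if it has the following properties, all shared by $\{g_r\}$:

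- $h_{r+\nu}(t+T)=h_r(t)$, and $h_r(t)=0$ for $t<t_r$.
- The derivatives of $h_r$ of orders $0,\dots,l$ are continuous between instants, have one-sided limits at the instants, and decay exponentially as $t\to\infty$.

Values at the instants themselves are ignored. Let

$$
\mathsf G_r(\lambda):=\big[(S(\lambda)+L_r)^{-1}\big]_{OO}
$$

be the transfer matrix among the measured nodes when the network is frozen in configuration $r$.

**Theorem 3.2.** Equation (4) has exactly one admissible solution. Consequently every switch response $g_r$ and every transfer matrix $\mathsf G_r(\lambda)U_r$ is determined.

*Proof:* Let $\{d_r\}$ be the difference of two admissible solutions, and put $\zeta(t):=\sum_rd_r(t)\gamma_r$. Away from the instants,

$$
\mathbb E[\zeta(t)x_O(s)']+\mathbb E[x_O(t)\zeta(s)']=0. \tag{7}
$$

*Step 1: restriction to the kicks.* For each index $a$, define a linear operation according to the case of Assumption 1 that holds at $t_a$:

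$$
\text{(a)}\ \ \Lambda_a\phi:=U_a'\big[\phi^{(l)}(t_a+)-\phi^{(l)}(t_a-)\big],\qquad
\text{(b)}\ \ \Lambda_a\phi:=\sum_{n=0}^lK_{a,n}\,\phi^{(n)}(t_a-).
$$

Make these choices $\nu$-periodic in $a$. In both cases $\Lambda_ax_O=\gamma_a$. Also

$$
\Lambda_a\zeta=\sum_{r\le a}X_{ar}\gamma_r,\qquad X_{ar}:=\Lambda_ad_r .
$$

The block $X_{aa}$ is a real scalar in case (a) and is zero in case (b). In either case,

$$
\operatorname{tr}X_{aa}^2\ge0. \tag{8}
$$

Applying $\Lambda_a$ in $t$ and $\Lambda_b$ in $s$ to (7) gives

$$
\mathbb E[(\Lambda_a\zeta)\gamma_b']+\mathbb E[\gamma_a(\Lambda_b\zeta)']=0\qquad\text{for all }a,b. \tag{9}
$$

*Step 2: lifting.* The lifted version of the sequence $\Lambda_a\zeta$ is obtained from $\Gamma$ by a filter

$$
\mathsf X(\omega)=\sum_{n\ge0}\mathsf X_ne^{-\iota\omega n},\qquad \iota:=\sqrt{-1}.
$$

Its coefficients are real and decay exponentially. The matrix $\mathsf X_0$ is block lower triangular with diagonal blocks $X_{aa}$. Passing to spectral measures in (9) and taking absolutely continuous parts, we obtain

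$$
\mathsf X\Phi_\Gamma+\Phi_\Gamma\mathsf X^*=0\quad\text{almost everywhere}.
$$

On a set $\Omega$ of positive measure this identity holds and $\Phi_\Gamma\succ0$. There, $Y:=\Phi_\Gamma^{-1/2}\mathsf X\Phi_\Gamma^{1/2}$ is skew-Hermitian, so

$$
\operatorname{tr}\mathsf X(\omega)^2=-\operatorname{tr}Y(\omega)Y(\omega)^*\le0,\qquad\omega\in\Omega. \tag{10}
$$

*Step 3: causality forces $\mathsf X=0$.* Write $\operatorname{tr}\mathsf X(\omega)^2=\sum_{n\ge0}c_ne^{-\iota\omega n}$. The $c_n$ are real and decay exponentially. By (8),

$$
c_0=\operatorname{tr}\mathsf X_0^2=\sum_{a=0}^{\nu-1}\operatorname{tr}X_{aa}^2\ge0 .
$$

By (10), the real-analytic function $\sum_{n\ge1}c_n\sin n\omega$ vanishes on $\Omega$, hence everywhere. So $c_n=0$ for $n\ge1$, and $\operatorname{tr}\mathsf X^2\equiv c_0\ge0$. Now (10) gives $Y=0$ on $\Omega$. By analyticity $\mathsf X\equiv0$, that is, $\Lambda_a\zeta=0$ for every $a$.

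*Step 4: return to all times.* Apply $\Lambda_b$ to (7) in the variable $s$ only. This gives $\mathbb E[\zeta(t)\gamma_b']=0$ for all $b$. The entries of $\zeta(t)$ lie in the closed span of the kicks, so $\zeta(t)=0$.

Fix $t$, write $\zeta(t)=\sum_k\mathsf d_k\Gamma(k)$, and put $\mathsf d(\omega):=\sum_k\mathsf d_ke^{\iota\omega k}$. Since $\zeta(t)$ has zero variance, $\int\operatorname{tr}(\mathsf d\,\Phi_\Gamma\mathsf d^*)\,d\omega=0$. The analytic function $\mathsf d$ thus vanishes almost everywhere on $\Omega$, hence identically. So $d_r(t)=0$ for all $r$, which proves uniqueness.

By Theorem 3.1, two models with the same $R_y$ lead to the same equation (4), and therefore to the same $g_r$. On $(t_r,t_{r+1})$ we have $g_r(t)=C_Oe^{A_r(t-t_r)}BU_r$. Its derivatives at $t_r+$ are the Markov parameters of $\mathsf G_rU_r$. ∎

**Remark 2.** If (a) holds at every instant, the $\Lambda_a$ are known and the proof yields a formula. Applying them to the $f_r'$ gives $\Phi_\Gamma$. Applying them to $D$ gives $\Upsilon:=\mathsf X\Phi_\Gamma+\Phi_\Gamma\mathsf X^*$, where now $X_{ar}=\Lambda_ag_r$. Suppose the kicks have summable correlations and $\Phi_\Gamma\succ0$ everywhere. Factor $\Phi_\Gamma=WW^*$, with $W$ and $W^{-1}$ real filters that are causal in the index $r$. Then

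$$
\mathsf X=W\,\big[W^{-1}\Upsilon\,(W^*)^{-1}\big]_+\,W^{-1},
$$

where $[\cdot]_+$ keeps the entries with $r<a$ and half of those with $r=a$. Applying $\Lambda_b$ to (4) in $s$ now gives $\mathbb E[\xi(t)\gamma_b']$. The $g_r(t)$ are the coefficients of the Wiener filter from the kicks to $\xi(t)$.

### C. Reconstruction of the Topology

Let the columns of $U$ span $\mathcal U:=\sum_r\mathcal U_r$. Call the network *switch-controllable* if the pair $(A_0,BU)$ is controllable. The range of $A_r-A_0$ lies in $B\mathcal U$, and state feedback preserves controllability. So any $A_r$ may replace $A_0$ in this definition.

**Theorem 3.3.** Suppose it is known that all nodes are measured, and let the network be switch-controllable.

1. If all the port spaces coincide, then every $a_{n,i}$, $b_{ij}(t)$ and $b_{i0}(t)$ is determined. This covers any alternation between two configurations, and any schedule of a single resistor.
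2. In general, fix the configurations and the ratios $t_r/T$. The same conclusion holds for every $T$ outside a set with no finite accumulation point. This set does not depend on $w$ or $\eta$.

*Proof:* Stacking $g_r,\dot g_r,\dots,g_r^{(l-1)}$ gives $\Psi(t,t_r)BU_r$. By Theorem 3.2, the matrix

$$
Z_a(t):=\big[\Psi(t,t_r)BU_r\big]_{r=a-\nu+1}^{a}=e^{A_a(t-t_a)}N_a,\qquad t_a<t<t_{a+1},
$$

is determined, where $N_a:=Z_a(t_a+)$. If $(A_a,N_a)$ is controllable, its Gramian is invertible and

$$
A_a=\Big(\int_{t_a}^{t_{a+1}}\dot Z_aZ_a'\,dt\Big)\Big(\int_{t_a}^{t_{a+1}}Z_aZ_a'\,dt\Big)^{-1}. \tag{11}
$$

In case 1 the range of $N_a$ contains $B\mathcal U$, so this pair is controllable.

In case 2, $N_a$ is an entire function of $T$, and at $T=0$ its range is $B\mathcal U$. Let $\mathcal C_a(T)$ be the controllability matrix of $(A_a,N_a)$. Then $\det(\mathcal C_a\mathcal C_a')$ is entire and nonzero at $T=0$. Exclude its zeros for $a=0,\dots,\nu-1$. ∎

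The next theorem shows that passive data reveal no more about the unswitched part of the network than the active experiment does.

**Theorem 3.4.** Consider two stable networks with the same $l$, $O$ and switching instants, the second marked by tildes. Suppose that:

- $L(t)-L_0$ and $\tilde L(t)-\tilde L_0$ are supported on $O\times O$ and are equal;
- $A_0$ and $\tilde A_0$ are Hurwitz, and $\tilde{\mathsf G}_0$ is invertible on the imaginary axis;
- $\tilde{\mathsf G}_0U=\mathsf G_0U$, where $U$ belongs to the first model.

Then the second network has an input of the form $\tilde P(t)\tilde w(t)$ for which its port spaces are the $\mathcal U_r$ and $\tilde x_O=x_O$.

*Proof:* Put $\rho(t):=(L_0-L(t))x+(P(t)-P_0)w$. This process takes values in $\mathcal U$ and depends on $x$ only through $x_O$. Since $(S+L_0)x=P_0w+\rho$,

$$
x_O=v+\mathsf G_0\rho,\qquad v:=\big[(S+L_0)^{-1}P_0w\big]_O ,
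$$

where transfer matrices act as filters.

Both $\tilde{\mathsf G}_0(\lambda)$ and $(S(\lambda)+L_0)^{-1}$ are asymptotic to $\lambda^{-l}I$ at infinity. So $q:=\tilde{\mathsf G}_0^{-1}v$ is obtained from $w$ by a filter that is bounded on the imaginary axis. Hence $\tilde w:=(w,q)$ is continuous and WSS.

Let $\tilde x$ be the bounded solution of $(\tilde S+\tilde L_0)\tilde x=q+\rho$, with the right side applied at the measured nodes. Then

$$
\tilde x_O=v+\tilde{\mathsf G}_0\rho=v+\mathsf G_0\rho=x_O .
$$

It follows that $\rho=(\tilde L_0-\tilde L(t))\tilde x+(P(t)-P_0)w$. Thus $\tilde x$ is the bounded solution of the second switched network with input $q+(P(t)-P_0)w$. This input has the required form and port spaces. ∎

The two models have the same kicks, so the second inherits detectability and Assumption 1.

**Corollary 3.5.** Let $l=1$, let all nodes be measured, let the port spaces coincide, and let $A_0$ be Hurwitz. The weights are determined if and only if the network is switch-controllable.

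*Proof:* Sufficiency is Theorem 3.3. If controllability fails, choose $\psi\neq0$ with $\psi'(\lambda I+L_0)^{-1}U\equiv0$. Put $\tilde L(t):=L(t)+\varepsilon\,\mathbf e_i\psi'$. For small $\varepsilon$ both stability conditions persist. Moreover $(\lambda I+\tilde L_0)(\lambda I+L_0)^{-1}U=U$, so Theorem 3.4 applies. ∎

### D. Topology Learning Algorithm

**Algorithm 1:** Learning a periodically switched network

**Input:** the correlation $R_y$, the order $l$ and the period $T$.

**Output:** the switch responses and, if all nodes are measured, the weighted directed graph of each configuration.

1. Differentiate $R_y$ along the diagonal to obtain $D$.
2. Locate the jumps of $\partial_t^{\,l-1}D$, and read off $t_r$, $U_r$ and $f_r$ from (5).
3. Solve the linear equation (4) for the admissible family $\{g_r\}$.
4. If all nodes are measured, form $Z_a$ and compute $A_a$ from (11), for $a=0,\dots,\nu-1$.
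5. Place an edge from $j$ to $i$ in configuration $a$ whenever $i\ne j$ and $[L_a]_{ij}\neq0$.

The Gramians in (11) are computed from the data. Their invertibility certifies that the returned network is the true one.

**Remark 3.** Inputs with arbitrary periodic statistics are covered when their period is incommensurate with that of the switch. Let $w$ and $\eta$ be continuous and WSCS with period $T_1$, where $T_1/T$ is irrational. By equidistribution,

$$
\frac1N\sum_{k<N}R_w(t+kT,s+kT)\longrightarrow\frac1{T_1}\int_0^{T_1}R_w(t+\tau,s+\tau)\,d\tau ,
$$

and likewise for $\eta$. The limits are WSS correlations. By dominated convergence, the same average of $R_y$ converges to the output correlation of the same network with these WSS noises. If that model meets our hypotheses, the algorithm applies to the average.

## IV. RESULTS

The examples below are analytic. Input correlations and sensor noise are unrestricted, apart from detectability.

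### A. An RC Network with One Switched Resistor

Let node $k$ have capacitance $\kappa_k>0$ and ground conductance $c_{k0}$. Let link $\{k,n\}$ have conductance $c_{kn}=c_{nk}$, so that $b_{kn}=c_{kn}/\kappa_k$. Switching the link $\{i,j\}$ gives the port vector $u=\mathbf e_i/\kappa_i-\mathbf e_j/\kappa_j$.

**Theorem 4.1.** Fix a connected graph, the capacitances and one switched link. For all conductances outside the zero set of a nonzero polynomial, the network is switch-controllable. If all nodes are measured, it is then determined for every switching schedule.

*Proof:* The determinant of $[u,\ L_0u,\dots,L_0^{m-1}u]$ is a polynomial in the conductances. It suffices to find one point where it is nonzero.

Take a spanning tree containing $\{i,j\}$ and delete that link, leaving two trees rooted at $i$ and $j$. Give their links conductance $\varepsilon$, give all other links conductance zero, and set $c_{k0}=k\kappa_k$. For small $\varepsilon>0$, the matrix $L_0$ has simple eigenvalues $\mu_k$, with $\mu_k\to k$ as $\varepsilon\to0$.

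Consider row $k$ of $\operatorname{adj}(\mu_kI-L_0)$. Its entry at the root of the tree not containing $k$ is zero. Up to sign, its entry at the other root is the product of two factors:

- the product of the entries of $L_0$ along the path from $k$ to that root, which is nonzero;
- the principal minor of $\mu_kI-L_0$ on the nodes $n$ off that path, which tends to $\prod_n(k-n)\neq0$.

This row is therefore a left eigenvector for $\mu_k$ that does not annihilate $u$. The Popov–Belevitch–Hautus test gives controllability. ∎

### B. A Ladder with One Sensor

Consider an RC ladder with nodes $1,\dots,m$. Its only ground link is a switched resistor at node 1, and only node 1 is measured. Theorem 3.2 determines

$$
\frac1{\mathsf G_r(\lambda)}=\lambda+b_{10}+b_{12}-\cfrac{b_{12}b_{21}}{\lambda+b_{21}+b_{23}-\cfrac{b_{23}b_{32}}{\ddots-\cfrac{b_{m-1,m}\,b_{m,m-1}}{\lambda+b_{m,m-1}}}} .
$$

Euclid's algorithm returns $m$ and every displayed sum and product. Working back from $b_{m,m-1}$ separates the weights. Among such ladders, one noisy sensor thus identifies the length and all the weights.

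### C. The Three-Node Graph of [1]

Take the graph $1\to2\leftarrow3$ with first-order nodes, constant positive weights and ground links, and diagonal positive input gains.

If only the gain of node 1 switches, node 3 is not reached from the port. By Theorem 3.4, the link $3\to2$ can be exchanged for a correlation between inputs. Some assumption such as the uncorrelated inputs of [1] is therefore needed to find this link.

If the gains of nodes 1 and 3 alternate together between two values, then $U=[\mathbf e_1\ \mathbf e_3]$ and the network is switch-controllable. Theorem 3.3 recovers it however the inputs are correlated.

### D. Steady-State Spectra Are Not Enough

The information lies in the transients after each switch. Consider one node whose ground weight is $\beta_0$ or $\beta_1$, with $0<\beta_0<\beta_1$. Let the input spectrum be $\phi=(1+\omega^2)^{-1}$ and the sensor noise spectrum be $\phi^2$. The two frozen configurations have output spectra $\Phi_r=\phi/(\omega^2+\beta_r^2)+\phi^2$.

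For any $(\tilde\beta_0,\tilde\beta_1)$ close to $(\beta_0,\beta_1)$, the functions

$$
\tilde\phi:=(\Phi_0-\Phi_1)\frac{(\omega^2+\tilde\beta_0^2)(\omega^2+\tilde\beta_1^2)}{\tilde\beta_1^2-\tilde\beta_0^2}
\qquad\text{and}\qquad
\Phi_0-\frac{\tilde\phi}{\omega^2+\tilde\beta_0^2}
$$

are positive and integrable. Used as input and sensor noise spectra, they reproduce both $\Phi_0$ and $\Phi_1$. So no comparison of steady-state spectra, as used in knockout methods, identifies even this network. Theorem 3.3 identifies it from the periodically switched record.

## V. CONCLUSIONS

A periodic switch turns ambient noise into an impulse experiment. The output correlation determines the response from the switch to every sensor, despite correlated inputs, hidden nodes and stationary sensor noise. When all nodes are measured, controllability from the switch replaces the usual assumption of uncorrelated inputs.

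The guarantees concern the exact continuous-time correlation function, and finite-sample error bounds are not established here. Smoothly modulated links and switches between unmeasured nodes are also not covered. We do not know whether the exceptional periods in part 2 of Theorem 3.3 can cause a true ambiguity.

## VI. APPENDIX

*Proof of Lemma 2.1:* Let $V(k)$ stack $x(t_r+kT)$ and $w(t_r+kT)$ for $r=0,\dots,\nu-1$. Each $U_r'J_r$ has full row rank, so $\Gamma$ is the image of $V$ under a matrix of full row rank. It suffices to show that $\Phi_V\succ0$ almost everywhere.

For a vector $c=(\alpha_r,\beta_r)_{r=0}^{\nu-1}$, we have $c^*V(k)=\int d\mu(s)\,w(s+kT)$, where

$$
d\mu(s):=\sum_{r=0}^{\nu-1}\Big[\alpha_r^*C\Psi(t_r,s)BP(s)\,\mathbf 1_{s<t_r}\,ds+\beta_r^*\,\delta_{t_r}(ds)\Big].
$$

Put $\hat\mu(\theta):=\int e^{\iota\theta s}d\mu(s)$ and $\theta_n:=(\omega+2\pi n)/T$. The aliasing formula gives

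$$
c^*\Phi_V(\omega)c=\frac1T\sum_{n\in\mathbb Z}\hat\mu(\theta_n)\,\Phi_w(\theta_n)\,\hat\mu(\theta_n)^* .
$$

For almost every $\omega$, all the matrices $\Phi_w(\theta_n)$ are positive definite. Fix such an $\omega$ and suppose the sum vanishes. Then $\hat\mu(\theta_n)=0$ for all $n$. These numbers are the Fourier coefficients of the measure $e^{\iota\omega s/T}d\mu(s)$ wrapped onto $\mathbb R/T\mathbb Z$, so the wrapped measure is zero.

Its atoms lie at distinct points, so every $\beta_r=0$. Its density gives $\psi(s)BP(s)=0$ almost everywhere, where

$$
\psi(s):=\sum_{r=0}^{\nu-1}\ \sum_{k:\ s+kT<t_r}e^{\iota\omega k}\,\alpha_r^*C\Psi(t_r,s+kT).
$$

Since $P(s)$ has rank $m$, we get $\psi B=0$. On $(t_a,t_{a+1})$ we have $\dot\psi=-\psi A_a$, so $\psi A_a^nB=0$ for all $n\ge0$. The companion pair $(A_a,B)$ is controllable, so $\psi=0$ between instants.

As $s$ crosses $t_r$, the function $\psi$ jumps by $-\alpha_r^*C$. Hence every $\alpha_r=0$, and $c=0$. ∎
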